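# Approximating the Envelopes of Multilinear Functions over a Unit Hypercube by Explicit Formulae and by Their RLT Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali (1997) derived the envelopes of the combinatorial multilinear functions, and proposed to relax a general multilinear function by splitting it into pieces with known envelopes. We determine the worst-case strength of his formulae, applied to all sets of possibly complemented variables, at every fixed level of the Reformulation-Linearization Technique (RLT). Strength is measured by the ratio of the gap of the relaxation to the gap between the true envelopes, at the worst point of the hypercube. For bilinear functions of $n$ variables, McCormick's relaxation has ratio $\Theta(\sqrt n)$. We show that Sherali's formulae reduce it to $n^{1/4}$, up to logarithmic factors. Neither a higher fixed level nor a semidefinite constraint on the second moments reduces this exponent. Admitting integer weights in the quadratic formula and multiplying it by one bound factor does reduce it, and leads to a polynomial-size semidefinite relaxation with ratio $O(n^{2/9}\log^2 n)$. For every fixed degree $D\ge3$, the exponent is exactly $(D-1)/2$ for the original formulae and exactly $(D-2)/2$ for their weighted and multiplied form.

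*Keywords.* Convex envelopes, multilinear functions, clique inequalities, Reformulation-Linearization Technique, semidefinite relaxations.

## 1. Introduction

The convex and concave envelopes of a multilinear function over $H=[0,1]^n$ are polyhedral (Rikun, 1997; Sherali, 1997), but computing them is NP-hard. Relaxations are therefore assembled from simpler functions whose envelopes are known. Sherali supplied one such family. The *combinatorial multilinear function* (CMF) $e_m(z_1,\dots,z_\nu)$ is the sum of all products of $m$ of its arguments. With $L=z_1+\dots+z_\nu$, its convex envelope is

$$\max\Big\{0,\ \binom{k}{m-1}L-(m-1)\binom{k+1}{m}\ \text{ for } k=m-1,\dots,\nu-1\Big\}. \tag{1}$$

He also found its concave envelope. His last section proposes to split a general function into tractable pieces and to add their envelope inequalities to an RLT relaxation, and leaves the effect of doing so open. Decompositions have since been studied computationally (Bao, Sahinidis and Tawarmalani, 2009), and shown to be exact for special bilinear functions (Gupte et al., 2020). Xu, Adams and Gupte (2021) treat all symmetric multilinear functions. In this paper, we ask what the CMF formulae guarantee for an arbitrary function.

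Let $\phi$ be multilinear of degree at most $D$ in the variables $X_j$, $j\in N=\{1,\dots,n\}$. A *literal*, or bound factor, is $X_j$ or $1-X_j$. Following Sherali and Adams (1990), a *linearization of degree* $d\ge D$ is a linear functional $\Lambda$ on polynomials of degree at most $d$ that has $\Lambda(1)=1$ and identifies $X_j^2$ with $X_j$. We consider four sets of linearizations.

- $\mathcal B_d$ requires $\Lambda(F)\ge0$ for each product $F$ of at most $d$ literals. It captures the envelopes of all pieces having at most $d$ variables, and $\mathcal B_2$ is McCormick's relaxation.
- $\mathcal C_d$ adds to $\mathcal B_d$ the linearized convex and concave envelope inequalities of $e_m$, for $2\le m\le d$ and for every set of literals in distinct variables.
- $\mathcal M_d$ adds to $\mathcal B_d$ the inequalities $\Lambda(F\,L(L-1))\ge0$, for each product $F$ of at most $d-2$ literals and each affine $L$ with integer coefficients.
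- $\mathcal S_d$ adds to $\mathcal B_d$ the inequalities $\Lambda(Fv^2)\ge0$, for the same $F$ and each real affine $v$.

For $m=2$, the linear pieces of (1) give

$$\Lambda\big((L-k)(L-k-1)\big)\ge0. \tag{2}$$

These are the clique inequalities of Padberg (1989) and their complemented forms. For all other integers $k$, (2) follows from $\mathcal B_2$. Thus $\mathcal M_d$ arises by allowing repeated arguments in $e_2$, as in Boros and Hammer (1993), and multiplying by bound factors.

Adding the inequalities for $L$ and $-L$, and scaling, shows that $\mathcal M_d\subseteq\mathcal S_d$. For fixed $d$, the set $\mathcal S_d$ has a semidefinite description of polynomial size, of the kind introduced by Lovász and Schrijver (1991). In particular, $\mathcal S_2$ is the widely used combination of the semidefinite and McCormick relaxations (Anstreicher, 2009).

Let $g(x)$ be the concave envelope of $\phi$ at $x$ minus the convex envelope. For a relaxation $\mathcal R$, let $g_{\mathcal R}(x)$ be the length of the interval
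$$\{\Lambda(\phi):\Lambda\in\mathcal R,\ \Lambda(X_j)=x_j\ \forall j\in N\}.$$
Luedtke, Namazifar and Linderoth (2012) introduced the ratio $g_{\mathcal R}/g$ for term-by-term relaxations. Boland et al. (2017) proved that its worst value for $\mathcal B_2$ is $\Theta(\sqrt n)$. We know of no better guarantee, valid for all bilinear functions and all points, for any polynomial-time relaxation.

For fixed $d\ge D$, we show that the worst ratio over $\phi$ and $x$ is $n^{\alpha}$ up to logarithmic factors, with the following exponents $\alpha$.

| Relaxation | $D=2$ | $D\ge3$ |
|---|---|---|
| $\mathcal B_d$ | $1/2$ | $(D-1)/2$ |
| $\mathcal C_d$ | $1/4$ | $(D-1)/2$ |
| $\mathcal M_d$ and $\mathcal S_d$ | $1/4$ if $d=2$; at most $2/9$ if $d\ge3$ | $(D-2)/2$ |

The first row is a benchmark, obtained by random-sign arguments like those of Boland et al.

The position of $x$ matters. At the center of $H$, the gap is comparable to a norm of $\phi$. For bilinear functions, this norm can be approximated within a constant by Grothendieck's inequality (Alon and Naor, 2006). For higher degrees, factors of order $n^{(D-2)/2}$ are known (Khot and Naor, 2008; He, Li and Zhang, 2013), and we borrow their device of assigning random signs to all but two arguments. The exponent $1/4$ arises at points where some coordinates are much closer to their bounds than others.

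Section 2 develops lower bounds on $g$. Section 3 analyzes the quadratic formula, and Section 4 its products with bound factors. Section 5 constructs the functions that attain the bounds, and Section 6 lists what remains open.

## 2. Preliminary results and some general bounds on the gap

Throughout, $n\ge2$ and $\lambda=20\ln n$. We write $A\lesssim B$ if $A\le cB$ with $c$ depending only on $D$ and $d$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|A\|_\square=\max y^TAz$ over sign vectors $y,z$. Besides the inequalities of Hoeffding, Bernstein and Berry–Esseen, we use two classical facts.

**(K)** *Khintchine's inequality.* For vectors $h_{j_1\dots j_l}$ in a Euclidean space and independent uniform signs,
$$E\Big\|\sum h_{j_1\dots j_l}\epsilon^1_{j_1}\cdots\epsilon^l_{j_l}\Big\|\ge3^{-l/2}\Big(\sum\|h_{j_1\dots j_l}\|^2\Big)^{1/2}.$$

**(G)** *Grothendieck's inequality.* If $\|w_k\|\le1$ for all $k$, then $\sum_i\|\sum_kA_{ik}w_k\|\le2\|A\|_\square$. Moreover, there are $\alpha,\beta\ge0$, each with sum at most $2\|A\|_\square$, such that
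$$2|y^TAz|\le\sum_i\alpha_iy_i^2+\sum_j\beta_jz_j^2\quad\text{for all real } y,z.$$
Such weights can be computed in polynomial time (Tropp, 2009).

All four relaxations are invariant under complementing variables. In proving upper bounds we may therefore assume that $x_j\le1/2$ for all $j$. Write $\phi=\sum_Jc_JX_J$, where $X_J=\prod_{j\in J}X_j$, and let $\phi_s$ be the part of degree $s$. It suffices to bound $|\Lambda(\phi_s)|$ for $2\le s\le D$.

If $F$ is a product of literals, then $1-F$ is a sum of such products of no greater degree. Hence every $\Lambda\in\mathcal B_d$ lying over $x$ satisfies

$$0\le\Lambda(X_J)\le\min_{j\in J}x_j. \tag{3}$$

Terms containing a variable with $x_j=0$ can thus be ignored. Define
$$T_s(y^1,\dots,y^s)=\sum c_{\{j_1,\dots,j_s\}}\,y^1_{j_1}\cdots y^s_{j_s},$$
where the sum is over tuples of distinct indices.

**Lemma 1.** *Let $2\le s\le D$, and let $y^1,\dots,y^s$ be jointly distributed in $\{0,\pm1\}^n$, with $P(y^l_j\ne0)\le x_j$ for all $l$ and $j$. Then $|E\,T_s(y^1,\dots,y^s)|\lesssim g(x)$.*

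*Proof.* Subtract from $\phi$ an affine function supporting its convex envelope at $x$. The result $\psi$ is nonnegative on $H$, and $E\psi(\xi)\le g(x)$ for every random $\xi\in H$ with mean $x$.

If only $E\xi\le x$, mix $\xi$ equally with the point $2x-E\xi\in H$. This gives $0\le E\psi(\xi)\le2g(x)$.

Now let $\xi^l$ be the positive or the negative part of $y^l$. The polynomial $\theta\mapsto E\psi(\sum_l\theta_l\xi^l)$ has degree at most $D$ and takes values in $[0,2g(x)]$ on $[0,1/s]^s$. Its coefficients are therefore $\lesssim g(x)$ in absolute value. The coefficient of $\theta_1\cdots\theta_s$ is $E\,T_s(\xi^1,\dots,\xi^s)$. Summing over the $2^s$ choices of parts completes the proof. □

For $a\ge1$, let $N_a=\{j:2^{-a-1}<x_j\le2^{-a}\}$ be the indices of *level* $a$, and let $N_{\le a}=N_1\cup\dots\cup N_a$. The *spread* of a set $J$ is the difference between the two highest levels of its elements, counted with multiplicity.

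Given $a\ge1$ and $\Delta\ge0$, we always write $u=2^{-a}$ and $r=2^\Delta$. Let $\gamma=\gamma_s(a,\Delta)$ be the maximum of $E\,T_s(y^1,\dots,y^s)$ over random vectors in $\{0,\pm1\}^n$ such that

- $y^1,\dots,y^{s-1}$ are supported on $N_{\le a}$, and
- $y^s$ is supported on $N_{a+\Delta}$, with $P(y^s_j\neq0)\le1/r$ for all $j$.

**Lemma 2.** *For $2\le s\le D$ and every $\Delta\ge0$,*

$$\sum_a2^{-a}\gamma_s(a,\Delta)\lesssim g(x), \tag{4}$$

$$\sum_{|J|=s,\ \mathrm{spread}(J)\ge\Delta}|c_J|\min_{j\in J}x_j\ \lesssim\ n^{(s-2)/2}\lceil n/r\rceil^{1/2}\,g(x). \tag{5}$$

*Proof.* For (4), use the vectors attaining $\gamma_s(a,\Delta)$ with probability $2^{-a-2}$ for each $a$, and zero vectors otherwise. An index of level $b$ is then used in any given position with probability at most $2^{-b-1}$, so Lemma 1 applies.

For (5), divide $N$ into $r$ classes of size at most $\lceil n/r\rceil$. Choose a class uniformly and, independently, a uniform $t\in(0,1)$. Let $S$ consist of the indices whose level $a$ satisfies $t\le2^{-a-1}$. Let $S'$ consist of the indices in the chosen class whose level $b$ satisfies $t\le r2^{-b-1}$.

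Put independent signs on $S$ in $y^1,\dots,y^{s-2}$, and on $S'$ in $y^s$. For $i\in S$, give $y^{s-1}_i$ the sign of its coefficient in $T_s$. By Lemma 1, (K) and Cauchy–Schwarz,
$$g(x)\gtrsim\big(n^{s-2}\lceil n/r\rceil\big)^{-1/2}\,E\sum_{j\in S'}\ \sum_{I\subseteq S\setminus\{j\},\ |I|=s-1}|c_{I\cup\{j\}}|.$$
Suppose that $J$ has spread at least $\Delta$ and that $j\in J$ has the highest level $b$. Then $P(j\in S')=2^{-b-1}\ge x_j/2$, and $j\in S'$ implies $J\setminus\{j\}\subseteq S$. This proves (5). □

Taking $\Delta=0$ in (5) and using (3), we obtain

$$g_{\mathcal B_D}(x)\lesssim n^{(D-1)/2}g(x). \tag{6}$$

## 3. Approximation of bilinear functions by the quadratic formula

In this section $D=2$. Let $Q=(c_{\{i,j\}})$, with zero diagonal, and let $C=(\Lambda(X_iX_j))$. Write $x(B)=\sum_{j\in B}x_j$.

For $b\in\{0,\pm1\}^n$, the form $b^TX$ differs from a sum of literals by an integer. Adding two consecutive inequalities (2) therefore gives

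$$b^TCb\ge0\qquad\text{for all } b\in\{0,\pm1\}^n. \tag{7}$$

Condition (7) does not make $C$ positive semidefinite. The next lemma shows that it can nevertheless replace semidefiniteness for certain test matrices. A different comparison between arbitrary vectors and $\{0,\pm1\}$ vectors, also with a logarithmic loss, appears in Bilu and Linial (2006).

**Lemma 3.** *Let $C$ satisfy (3) and (7). Let $P$ be symmetric and $\omega\ge0$, with $|v^TPv|\le\sum_j\omega_jv_j^2$ for all $v$, and $|P_{ij}|\le\min(\omega_i,\omega_j)/\lambda$ for all $i,j$. Then $|\langle P,C\rangle|\lesssim\lambda\sum_j\omega_jx_j$.*

*Proof.* Discard the indices with $\omega_j=0$, and round the other weights up to powers of two. The entries with $\omega_i<\omega_j/n$, together with their transposes, contribute at most $2\sum_j\omega_jx_j$. For each weight $W$ that occurs, set
$$B=\{j:\omega_j=W\},\qquad A=\{i:W/n\le\omega_i<W\}.$$
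It remains to treat the blocks $B\times B$ and $A\times B$.

We first record a rounding inequality. Let $v$ be a random vector supported on $A\cup B$, with entries in $\{0,\pm1\}$ on $A$. Suppose that $\|v\|_\infty\le n$ always, and that $P(\|v\|_\infty>1)\le n^{-5}$. Set $b=0$ if $\|v\|_\infty>1$. Otherwise, independently set $b_j=\operatorname{sign}v_j$ with probability $|v_j|$, and $b_j=0$ with the remaining probability.

Rounding increases the expected quadratic form by at most $x(B)$. Also, $|v^TCv|\le n^3x(A\cup B)$. Since $E\,b^TCb\ge0$, we get

$$E\,v^TCv\ge-2x(B)-n^{-2}x(A). \tag{8}$$

The last term is absent if $v$ is supported on $B$.

Let $R$ be a symmetric matrix on $B$ with $\|R\|\le1$. Take $v=(2\lambda)^{-1/2}(I\pm R)^{1/2}\epsilon$, where $\epsilon$ is a uniform sign vector on $B$. Hoeffding's inequality gives $P(|v_j|>1)\le2e^{-\lambda/2}$, so (8) applies. Since $E\,vv^T=(I\pm R)/(2\lambda)$, we obtain

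$$|\langle R,C_{BB}\rangle|\le5\lambda\,x(B). \tag{9}$$

As $\|P_{BB}\|\le W$, the block $B\times B$ contributes at most $5\lambda Wx(B)$.

For the block $A\times B$, let the $v_i$, $i\in A$, be independent and symmetric, and nonzero with probability $\omega_i/(\lambda W)$. For $j\in B$, put
$$v_j=\pm\sum_{i\in A}P_{ij}v_i/\omega_i,$$
with the same sign for all $j$. Let $\Omega=\operatorname{diag}(\omega)$. Since $\|\Omega^{-1/2}P\Omega^{-1/2}\|\le1$, the matrix $G=P_{BA}\Omega_A^{-1}P_{AB}$ has norm at most $W$.

Each $v_j$ has summands bounded by $1/\lambda$, and variance $G_{jj}/(\lambda W)\le1/\lambda$. Bernstein's inequality gives $P(|v_j|>1)\le2e^{-3\lambda/8}\le n^{-6}$, so (8) applies again. Now
$$\lambda W\,E\,v^TCv=\sum_{i\in A}\omega_ix_i\pm2\langle P_{AB},C_{AB}\rangle+\langle G,C_{BB}\rangle.$$
Using (8), (9) and $W\le n\omega_i$ on $A$, we find
$$2|\langle P_{AB},C_{AB}\rangle|\le(1+\lambda/n)\sum_{i\in A}\omega_ix_i+7\lambda Wx(B).$$
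Here $\lambda/n\le8$, and each $i$ belongs to $A$ for at most $\log_2n$ values of $W$. Summing over $W$ completes the proof. □

Next, fix $a$ and $\Delta$, and put $U=N_a$ and $V=N_{a+\Delta}$. Let $Q^0$ be $Q$ with all entries outside $U\times V$ set to zero. Let $Q^1$ keep the $r$ entries of largest absolute value in each row of $Q^0$, and let $Q^2=Q^0-Q^1$. Define
$$h_i=\frac1r\sum_j|Q^1_{ij}|,\qquad h'_j=\max_i|Q^0_{ij}|.$$
Note that $|Q^2_{ij}|\le\min(h_i,h'_j)$.

**Lemma 4.** *We have $\sum_jh'_j\le\|Q^0\|_\square\le r\gamma$ and $\sum_ih_i\le3\gamma$. Consequently, $\|Q^2\|_\square\le4r\gamma$ and $|\langle Q^1,C\rangle|\le3u\gamma$.*

*Proof.* For uniform signs, $E|\sum_i\epsilon_it_i|\ge\max_i|t_i|$. This gives the first inequality. Using optimal sign vectors for $Q^0$ with probability $1/r$ gives the second.

Now let the $z_j$, $j\in V$, be independent and symmetric, and nonzero with probability $1/r$. Take $y=\operatorname{sign}(Q^0z)$. Among the positions kept in row $i$ of $Q^1$, a given one is the only position with $z_j\ne0$ with probability at least $r^{-1}(1-1/r)^{r-1}\ge1/(3r)$. Hence $\gamma\ge E\|Q^0z\|_1\ge\sum_ih_i/3$.

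The last two claims follow from $\sum|Q^1_{ij}|\le3r\gamma$ and $C_{ij}\le u/r$ for $j\in V$. □

For $x\in H$, let $\kappa(x)$ be the ratio of the largest to the smallest nonzero value of $\min(x_j,1-x_j)$, with $\kappa=1$ at a vertex.

**Theorem 1.** *For every bilinear $\phi$ and every $x\in H$,*

$$g_{\mathcal C_2}(x)\lesssim\min\big\{n^{1/4}\sqrt{\log n},\ \sqrt{\kappa(x)}\,\log^2n\big\}\,g(x), \tag{10}$$

$$g_{\mathcal S_2}(x)\lesssim\min\big\{n^{1/4},\ \sqrt{\kappa(x)}\big\}\,g(x). \tag{11}$$

*Given rational $\phi$ and $x$, a randomized polynomial-time algorithm selects polynomially many inequalities (2) which, with probability at least $3/4$, achieve (10) at this $x$ when added to $\mathcal B_2$.*

*Proof.* Apply (G) to $Q^2$, with $\alpha$ supported on $U$ and $\beta$ on $V$. Put
$$P=Q^2+(Q^2)^T,\qquad\omega=r^{-1/2}\alpha+r^{1/2}\beta+\lambda(h+h').$$
Taking $y=r^{-1/4}v$ and $z=r^{1/4}v$ in (G) gives $|v^TPv|\le\sum\omega_jv_j^2$. Furthermore,
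$$|P_{ij}|\le\min(h_i,h'_j)+\min(h_j,h'_i)\le\min(\omega_i,\omega_j)/\lambda.$$
We have $x_i\le u$ on $U$ and $x_j\le u/r$ on $V$. Lemma 4 therefore gives $\sum\omega_jx_j\le(16\sqrt r+4\lambda)u\gamma$. By Lemmas 3 and 4,
$$|\langle Q^0,C\rangle|\lesssim\lambda(\sqrt r+\lambda)\,u\gamma.$$

The value $\Lambda(\phi_2)$ is the sum of the numbers $\langle Q^0,C\rangle$ over all $a$ and $\Delta$, with a factor $1/2$ when $\Delta=0$. Fix $r_0=2^{\Delta_0}$. Using (4) for $\Delta<\Delta_0$, and (3) and (5) for the remaining terms, we get
$$|\Lambda(\phi_2)|\lesssim\big(\lambda\sqrt{r_0}+\lambda^2\Delta_0+\lceil n/r_0\rceil^{1/2}\big)\,g(x).$$
Choosing $r_0$ within a factor two of $\max(1,\sqrt n/\lambda)$ proves the first bound in (10). No spread exceeds $1+\log_2\kappa$, so using (4) for every $\Delta$ proves the second.

If $\Lambda\in\mathcal S_2$, then $C$ is positive semidefinite. Applying (G) directly to $Q^0$, with the same scaling, gives

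$$|\langle Q^0,C\rangle|\lesssim\sqrt r\,u\gamma. \tag{12}$$

The same summation, with $r_0$ near $\sqrt n$, proves (11).

For the algorithm, observe that (7) was used only through $E\,b^TCb\ge0$, for $O(n\log n)$ distributions of $b$. These depend on $\phi$ and $x$ but not on $C$, and can be sampled to any inverse polynomial accuracy in polynomial time. Draw $O(n^7)$ samples from each, and impose (7) for the samples. With probability at least $3/4$, every empirical average of $bb^T$ is within $n^{-3}$ of its expectation in each entry. This adds at most $n^{-2}x(A\cup B)$ to the error in (8), and so changes only the constants. □

Theorem 1 can be restated in the form of a decomposition.

**Corollary 1.** *For every bilinear $\phi$ and $x\in H$, one can write $\phi=\ell+\sum_p\alpha_p\phi^{(p)}$, where $\ell$ is affine, $\alpha_p\ge0$, and the $\phi^{(p)}$ are at most $\binom n2$ quadratic CMFs of literals, with the following property. When each $\phi^{(p)}$ is replaced by its envelope (1), the value at $x$ is within $O(n^{1/4}\sqrt{\log n})\,g(x)$ of the convex envelope of $\phi$.*

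*Proof.* Minimize $\Lambda(\phi)$ over $\mathcal C_2$ at $x$. This linear program has $\binom n2$ variables, and its constraints are those given by the linear pieces of (1) with $m=2$. A basic optimal dual solution gives the decomposition. Its bound at $x$ is at least the optimal value, so (10) applies. □

**Corollary 2.** *For every bilinear $\phi$, the volume of the relaxation of its graph given by $\mathcal C_2$ is $O(\log^2n)$ times the volume of the convex hull of its graph.*

*Proof.* The two volumes are the integrals of $g_{\mathcal C_2}$ and $g$. The first function is concave, so its integral is at most its value at the center of $H$. By (10), this is $\lesssim\|Q\|_\square\log^2n$.

For uniform $x$, let $S=\{j:1/4\le x_j\le3/4\}$. Lemma 1 gives $g(x)\gtrsim\|Q_{SS}\|_\square$. Each pair lies in $S$ with probability $1/4$, so $E\|Q_{SS}\|_\square\ge\|Q\|_\square/4$. □

**Example 1.** Let $W$ be a Kronecker power, of order $\nu$, of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Let $\phi=y^TWz$, where $(y,z)=2X-1$. If $u_1,\dots,u_\nu$ are the columns of the Sylvester–Hadamard matrix of order $\nu$, then each $v_p=W^Tu_p/\sqrt\nu$ is a sign vector. At binary points,
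$$2\sqrt\nu\,\phi+2\nu^2=\sum_{p=1}^{\nu}(u_p^Ty+v_p^Tz)^2.$$
Up to an affine function, each square is eight times a CMF of $2\nu$ literals. At the center, (1) gives the exact envelope value $-\nu^{3/2}$, whereas McCormick's relaxation gives $-\nu^2$. The volume of McCormick's relaxation is $2\nu^2/3$, and that of the convex hull is at most $2\nu^{3/2}$.

## 4. Products of the quadratic formula with bound factors

In this section we use only the semidefinite constraints $\mathcal S_d$, so the results also hold for $\mathcal M_d$. For a product $F$ of at most $d-2$ literals, the form $v\mapsto\Lambda(Fv^2)$ is positive semidefinite. Expanding $1-F$ into products of literals also gives

$$\Lambda(Fv^2)\le\Lambda(v^2). \tag{13}$$

**Theorem 2.** *For every bilinear $\phi$ and every $x\in H$, we have $g_{\mathcal S_3}(x)\lesssim n^{2/9}(\log n)^2\,g(x)$.*

*Proof.* Terms of spread $\Delta$ with $r\le n^{4/9}$ are handled by (12) and (4). Those with $r\ge n$ are handled by (3) and (5). Fix a block with $n^{4/9}<r<n$, and put $\tau=n/r$. We will show that

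$$|\langle Q^2,C\rangle|\lesssim\lambda^2\big((\tau^2r)^{1/8}+\tau^{2/5}\big)\,u\gamma. \tag{14}$$

Both terms in parentheses are at most $n^{2/9}$ and decrease geometrically in $\Delta$. Hence (14), Lemma 4 and (4) prove the theorem. We may assume that $Q^2\neq0$, and we discard its zero rows and columns. Let $q_l$ denote its column $l$.

*Step 1: weights for the rows and columns.* For random vectors $y,z$ as in the definition of $\gamma$, with $y$ supported on $U$, we have $E\,y^TQ^2z\le\gamma+\sum_ih_i\le4\gamma$. By linear programming duality, there are $w_l\ge0$ with $\sum w_l\le4r\gamma$ such that

$$\sum_l\big(|q_l^Ty|-w_l\big)^+\le4\gamma\qquad\text{whenever }\|y\|_\infty\le1. \tag{15}$$

Let $\rho_i$ be the norm of row $i$ of $Q^2$, and let $z$ be the random vector in the proof of Lemma 4. The variable $(Q^2z)_i$ has variance $\sigma_i^2=\rho_i^2/r$ and fourth moment at most $3\sigma_i^4+h_i^2\sigma_i^2$. If $\sigma_i\ge h_i$, Hölder's inequality gives $E|(Q^2z)_i|\ge\sigma_i/2$. Therefore $\sum\sigma_i\le\sum h_i+8\gamma$, and $Z=\sum\rho_i\le11\sqrt r\,\gamma$.

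Put $\Pi=\operatorname{diag}(\rho_i/Z)$ and $v_l=\Pi^{-1/2}q_l$. Then $\operatorname{tr}\Pi=1$ and $\sum\|v_l\|^2=Z^2$, so
$$\sum_l\|v_l\|/\sqrt\tau\le Z\sqrt{n/\tau}\le11r\gamma.$$
We can thus increase the $w_l$ so that $w_l\ge\|v_l\|/\sqrt\tau$ and $\sum w_l=15r\gamma$. Let $\mu_l=w_l/(15r\gamma)$.

*Step 2: third moments.* For $j\in V$, define the matrix
$$M_j=\frac ru\big(\Lambda(X_jX_iX_{i'})\big)_{i,i'\in U}.$$
It is positive semidefinite, with diagonal entries at most one. Put $K_{lj}=(q_l^TM_jq_l)^{1/2}/w_l$ and $K_l=\max_jK_{lj}$, and let $j(l)$ attain this maximum. Since $\operatorname{tr}(\Pi^{1/2}M_j\Pi^{1/2})\le1$, we have $K_l\le\sqrt\tau$.

Cauchy–Schwarz for the form $\Lambda(X_lv^2)$ gives $|\Lambda(X_l\,q_l^TX)|\le(u/r)w_lK_{ll}$. Hence

$$|\langle Q^2,C\rangle|\le15\,u\gamma\sum_l\mu_lK_l. \tag{16}$$

Let $y$ be a centered Gaussian vector with covariance $M_j$. Then $E|q_l^Ty|=\sqrt{2/\pi}\,w_lK_{lj}$ and $E\|y\|_\infty\le\sqrt{2\ln 2n}$. Apply (15) to $y/\|y\|_\infty$, multiply by $\|y\|_\infty$, and use Jensen's inequality. This yields

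$$\sum_l\mu_l\big(K_{lj}-\sqrt\lambda\big)^+\le\sqrt\lambda/r\qquad\text{for every } j. \tag{17}$$

Let $f_i$ be vectors with Gram matrix $C$. By (13), there are contractions $A_{i'}$ such that $\Lambda(X_jX_iX_{i'})=\langle f_j,A_{i'}f_i\rangle$. Since $\|f_j\|^2\le u/r$ on $V$ and $\|f_i\|^2\le u$ on $U$, we can write

$$M_j(i,i')=\sqrt r\,\langle\hat f_j,\hat f_{ii'}\rangle,\qquad\|\hat f_j\|\le1,\quad\|\hat f_{ii'}\|\le1. \tag{18}$$

*Step 3: comparison of (17) and (18).* Fix $K\ge1$, and suppose that the columns with $K<K_l\le2K$ have total $\mu$-weight $\beta>0$. Draw $l$ and $l'$ independently from these columns, with probabilities $\mu_l/\beta$. Regard
$$\Phi_l=v_lv_l^T/w_l^2\qquad\text{and}\qquad\Psi_l=\Pi^{1/2}M_{j(l)}\Pi^{1/2}$$
as vectors under the Frobenius inner product. Then $\|\Phi_l\|\le\tau$ and $\langle\Phi_l,\Psi_{l'}\rangle=K_{l,j(l')}^2$. Let $\Sigma=E\,\Psi_l\otimes\Psi_l$.

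The number $\operatorname{tr}\Sigma^{1/2}$ is the trace norm of the matrix with rows $\sqrt{\mu_l/\beta}\,\Psi_l$. By (18), this matrix is $\sqrt r$ times a product of two matrices of Frobenius norm at most one. Hence $\operatorname{tr}\Sigma^{1/2}\le\sqrt r$.

Next, $K_{lj}^4\le16\lambda^2+2(2K)^3(K_{lj}-\sqrt\lambda)^+$ for the columns under consideration. So (17) gives
$$E\langle\Phi_l,\Sigma\Phi_l\rangle=E\,K_{l,j(l')}^4\lesssim\lambda^2+K^3\sqrt\lambda/(\beta r).$$

Since $\Psi_l$ lies in the range of $\Sigma$, two applications of Cauchy–Schwarz give
$$K^4\le\big(E\langle\Phi_l,\Psi_l\rangle\big)^2\le E\langle\Phi_l,\Sigma^{1/2}\Phi_l\rangle\cdot\operatorname{tr}\Sigma^{1/2}\le\tau\sqrt r\,\big(E\langle\Phi_l,\Sigma\Phi_l\rangle\big)^{1/2}.$$
Therefore $K^8\lesssim\tau^2r\lambda^2+\tau^2K^3\sqrt\lambda/\beta$. It follows that
$$\beta K\lesssim\lambda\big((\tau^2r)^{1/8}+\tau^{2/5}\big).$$
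Sum this over the $O(\log n)$ powers of two $K\le\sqrt\tau$. The columns with $K_l\le1$ contribute at most one to the sum in (16). This proves (14). □

**Theorem 3.** *Fix $D\ge3$. For every multilinear $\phi$ of degree at most $D$ and every $x\in H$, we have $g_{\mathcal S_D}(x)\lesssim n^{(D-2)/2}(\log n)\,g(x)$.*

*Proof.* By (3) and (5), $|\Lambda(\phi_2)|\lesssim\sqrt n\,g(x)$. Let $3\le s\le D$. By the same inequalities, the terms of $\phi_s$ with spread at least $\log_2n$ contribute $\lesssim n^{(s-2)/2}g(x)$.

Fix $a$ and $\Delta$ with $r<n$, and consider the terms of $\phi_s$ whose two highest levels are $a$ and $a+\Delta$. For an $(s-2)$-set $I\subseteq N_{\le a}$ and $j\in N_{a+\Delta}\setminus I$, put
$$v_{Ij}=\sum_{k\in N_a\setminus(I\cup\{j\})}c_{I\cup\{j,k\}}X_k.$$
Each of these terms occurs in at least one product $X_IX_jv_{Ij}$, and the number of its occurrences depends only on the levels of its elements. Their total contribution is therefore at most $\sum_{I,j}|\Lambda(X_IX_jv_{Ij})|$ in absolute value.

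Choose vectors $w_k$, $k\in N_a$, with $\langle w_k,w_l\rangle=\Lambda(X_kX_l)/u$. They have norm at most one. Let $h_{Ij}$ be obtained from $v_{Ij}$ by substituting $w_k$ for $X_k$. Cauchy–Schwarz for the form $\Lambda(X_Iv^2)$, together with (3) and (13), gives

$$|\Lambda(X_IX_jv_{Ij})|\le\big(\Lambda(X_IX_j)\,\Lambda(v_{Ij}^2)\big)^{1/2}\le u\,r^{-1/2}\|h_{Ij}\|. \tag{19}$$

Divide $N_{a+\Delta}$ into $r$ classes of size at most $2n/r$, and choose a class $S$ uniformly. Put independent signs on $S$ in $y^s$, and on $N_{\le a}$ in $y^1,\dots,y^{s-3}$. What remains of $T_s$ is a bilinear form on $N_{\le a}\times N_a$, with some matrix $A$. Choosing its two arguments optimally, and using (G), (K) and Cauchy–Schwarz, we obtain
$$\gamma\ge E\|A\|_\square\gtrsim E\sum_i\Big(\sum_{I\ni i,\ j\in S}\|h_{Ij}\|^2\Big)^{1/2}\gtrsim\Big(\frac{n^{s-2}}{r}\Big)^{-1/2}\frac1r\sum_{I,j}\|h_{Ij}\|.$$
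By (19), the terms under consideration contribute $\lesssim n^{(s-2)/2}u\gamma$. Sum over $a$ using (4), and then over the $O(\log n)$ values of $\Delta$. □

## 5. Functions for which the bounds are attained

The concave envelope inequalities of $e_m$ arise by ordering its arguments and bounding each term by its last factor. They follow from $\mathcal B_d$, as does $\Lambda(e_m)\ge0$. We therefore need only examine the remaining pieces of (1). At binary points, their slacks are
$$f(L)=\binom Lm-\binom km-\binom k{m-1}(L-k),\qquad k\ge m-1.$$

**Lemma 5.** *Let $2\le m\le d$. There are integers $\delta_a\ge1$ such that*

$$m!\,f(L)=(L-k)(L-k-1)\sum_{a=0}^{m-2}\delta_a\,L(L-1)\cdots(L-a+1). \tag{20}$$

*Suppose that $L$ is an integer $\nu_0\ge0$ plus the sum of $\nu_1\ge2$ independent binary variables with means in $[1/8,7/8]$. Then*

$$E f(L)\gtrsim(\nu_0+\nu_1)^{m-2}\big(\nu_1+(EL-k-\tfrac12)^2\big). \tag{21}$$

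*Proof.* Let $F_a(t)=\prod_{i=a}^{m-1}(t-i)$. The quotient $m!f(L)/((L-k)(L-k-1))$ is the divided difference $[L,k,k+1]F_0$. Leibniz's rule gives
$$[L,k,k+1]F_a=(L-a)\,[L,k,k+1]F_{a+1}+F_{a+1}(k+1)-F_{a+1}(k).$$
Iterating proves (20), with $\delta_a=F_{a+1}(k+1)-F_{a+1}(k)\ge1$. In particular, for integers $L\ge0$,
$$f(L)\gtrsim(1+L)^{m-2}\big((L-k-\tfrac12)^2-\tfrac14\big).$$

Suppose that $\nu_1$ exceeds a suitable absolute constant. By the Berry–Esseen theorem, with probability at least $1/10$, $L$ lies between one and two standard deviations from its mean, on the side away from $k+1/2$. On this event $L\ge(\nu_0+\nu_1)/16$, and (21) follows.

For bounded $\nu_1$, take the extreme value of $L$ farther from $k+1/2$. It has probability at least $8^{-\nu_1}$, and its distance from $k+1/2$ is at least $\max(3/2,|EL-k-1/2|)$. This again gives (21). □

**Remark 1.** The product $L(L-1)\cdots(L-a+1)$ equals $a!\,e_a$ at binary points. Hence (20) shows that $\mathcal M_d\subseteq\mathcal C_d$.

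In the next theorem, $\mathcal C_d\cap\mathcal M_2$ denotes $\mathcal C_d$ with the inequalities of $\mathcal M_2$ added. These include semidefiniteness of the second moments.

**Theorem 4.** *Fix $d\ge2$. For all sufficiently large $n$, there are a nonaffine bilinear $\phi$ and an interior point $x\in H$ with*
$$g_{\mathcal C_d\cap\mathcal M_2}(x)\gtrsim(n/\log n)^{1/4}g(x).$$

*Proof.* Split $N$ into $U$ and $V$, with $|U|=q=\lceil\sqrt{n\ln n}\,\rceil$. Let $x_i=1/2$ on $U$, and let $x_j=p=1/(8q)$ on $V$. Put $Y_i=2X_i-1$ and
$$\phi=\sum_{i\in U,\,j\in V}A_{ij}Y_iX_j,$$
where $A$ is a sign matrix with columns $A_j$.

*The true gap.* Let $\theta=\sqrt{2q\ln n}$. Every binary distribution with mean $x$ satisfies
$$|E\phi|\le\theta pn+\max_{y\in\{\pm1\}^U}\sum_j(|A_j^Ty|-\theta)^+.$$
For uniformly random $A$ and $t\geq0$, we have $P(|A_j^Ty|\ge\theta+t)\le(2/n)e^{-\theta t/q}$. Hence
$$E\exp\Big(\frac{\theta}{2q}(|A_j^Ty|-\theta)^+\Big)\le1+\frac2n.$$
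Multiplying over $j$ and summing over $y$, we find an $A$ for which the maximum is at most $2q(q+2)/\theta$. For this $A$,

$$g(x)\lesssim n\sqrt{(\ln n)/q}. \tag{22}$$

*A linearization.* Let $Y$ be uniform and independent of $X_V$, and consider two distributions of $X_V$. Under $E'$, set $X_V=0$. Under $E''$, choose $i\in U$ and a sign $\varsigma$ uniformly, and then draw the $X_j$ independently with means $1/4+\varsigma A_{ij}/8$. The mixture $E_0=(1-4p)E'+4pE''$ has mean $x$, and $E_0\phi=0$.

Write a polynomial $f$ multilinearly in $Y$ and $X_V$. Let $\sigma(f)$ be the sum over $i,j$ of $A_{ij}$ times the coefficient of $Y_iX_j$ in $f$. For a small constant $\varepsilon>0$, set
$$\Lambda=E_0+\varepsilon p\,\sigma.$$
Then $\Lambda$ lies over $x$, and $\Lambda(\phi)=\varepsilon|V|/8$. With (22), this gives a ratio $\gtrsim\sqrt{q/\ln n}$, as required. It remains to show that $\Lambda$ is feasible. For this, it suffices to prove that $p|\sigma(f)|\lesssim E_0f$ for every constraint $f\ge0$ that is not already implied by bound factors, and for the bound-factor products themselves.

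*Bound factors.* For a nonzero product $f$ of at most $d$ literals, $|\sigma(f)|\le d^2$ and $E_0f\ge4p\,8^{-d}$.

*Envelope inequalities.* Let $f$ be as in Lemma 5, on $\nu\ge m$ literals. Suppose that $s$ of these lie in $U$, and that $\nu_0$ are complemented variables of $V$. Record the literals by a vector $b\in\{0,\pm1\}^n$, with $-1$ for a complemented variable.

The coefficient of $Y_iX_j$ is $b_ib_j/2$ times the value of $e_{m-2}$ on the other literals at $Y=0$, $X_V=0$. This value is the same number $\eta\le(s+\nu_0)^{m-2}$ whenever $b_j=1$. When $b_j=-1$, it differs from $\eta$ by at most $\nu^{m-3}$. Therefore
$$|\sigma(f)|\le\eta\sqrt s\,\|Ab_V\|+\nu^{m-1}.$$
If $s\le1$, we have directly $|\sigma(f)|\le\nu^{m-1}$.

Under $E''$ and given $i$, the two conditional means of $L$ differ by $|(Ab_V)_i|/4$. Thus (21) gives
$$E''f\gtrsim\nu^{m-2}\big(\nu+\|Ab_V\|^2/q\big),$$
which settles the case $s\le1$. If $s\ge2$, then (21) also gives $E'f\gtrsim\eta s$. Since $p/q=8p^2$,
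$$E_0f\gtrsim p\nu^{m-1}+\eta\big(s+p^2\|Ab_V\|^2\big)\gtrsim p|\sigma(f)|.$$

*The inequalities of $\mathcal M_2$.* Let $f=L(L-1)$, where $L$ has integer coefficient vectors $\alpha$ on $X_U$ and $\beta$ on $X_V$. Then $\sigma(f)=\alpha^TA\beta$, so we may assume that $\alpha\ne0$. For any distribution, $Ef\ge\operatorname{Var}L-1/4$. Hence
$$E'f\ge\frac{\|\alpha\|^2-1}4,\qquad E''f\ge\frac7{64}\|\beta\|^2+\frac{\|A\beta\|^2}{64q}.$$
If $\|\alpha\|=1$, then $|\sigma(f)|\le\|\beta\|_1\le\|\beta\|^2$, which suffices. Otherwise $\|\alpha\|^2\ge2$, and $E_0f\gtrsim\|\alpha\|^2+p^2\|A\beta\|^2\ge2p|\sigma(f)|$. □

**Theorem 5.** *Fix $d\ge D\ge2$. For all sufficiently large $n$, there is a multilinear $\phi$ of degree $D$ such that, at the center of $H$,*

(a) $g_{\mathcal B_d}\gtrsim n^{(D-1)/2}\,g$;

(b) $g_{\mathcal C_d}\gtrsim n^{(D-1)/2}(\log n)^{-1/2}\,g$, *provided that* $D\ge3$;

(c) $g_{\mathcal M_d}\gtrsim n^{(D-2)/2}\,g$.

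*Proof.* Put $Y=2X-1$ and $\phi=\sum_{|J|=D}\chi_JY_J$, where the $\chi_J$ are independent uniform signs. Hoeffding's inequality and union bounds show that, with positive probability, the following all hold.

1. $|\phi|\lesssim n^{(D+1)/2}$ on $H$.
2. $|\sum_J\chi_Jb_J|\lesssim\nu^{(D+1)/2}\sqrt{\log n}$ for each $b\in\{0,\pm1\}^n$ with $\nu$ nonzero entries.
3. For each $(D-2)$-set $I$, the matrix $(\chi_{I\cup\{i,j\}})_{i,j\notin I}$, with zero diagonal, has norm $\lesssim\sqrt n$.

The three union bounds are over the $2^n$ vertices, over at most $(2n)^\nu$ vectors for each $\nu$, and over a $1/4$-net of the unit sphere for each $I$.

Set $\Lambda(Y_J)=\eta\chi_J$ for $|J|=D$, and $\Lambda(Y_J)=0$ for all other nonempty $J$. Then $\Lambda(\phi)=\eta\binom nD$. By property 1, any relaxation containing $\Lambda$ has ratio $\gtrsim\eta\,n^{(D-1)/2}$. A nonzero product $F$ of $l\le d$ distinct literals has $\Lambda(F)\ge2^{-l}(1-2^d\eta)$. Taking $\eta=2^{-d}$ proves (a).

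For (b), take $\eta=\varepsilon/\sqrt{\log n}$ with $\varepsilon$ a small constant. Let $f$ be as in Lemma 5, on $\nu$ literals recorded by $b$. For $|J|=D$, the coefficient of $Y_J$ in $f$ is $2^{-m}\binom{\nu-D}{m-D}b_J$ if $m\ge D$, and zero otherwise. By property 2, $\Lambda(f)$ differs from the uniform average of $f$ by
$$\lesssim\varepsilon\,\nu^{m-(D-1)/2}\le\varepsilon\,\nu^{m-1}.$$
By (21), that average is $\gtrsim\nu^{m-1}$. Hence $\Lambda\in\mathcal C_d$.

For (c), take $\eta=\varepsilon/\sqrt n$. Consider $F\,L(L-1)$, where $F$ has $l\le d-2$ distinct literals. By substituting the values that $F$ forces, we may assume that $L$ involves only the other variables. Let $\alpha$ be its vector of coefficients.

If $\|\alpha\|\le1$, the constraint involves fewer than $d$ variables and follows from $\mathcal B_d$. Otherwise, consider the matrix of the form $2^l\Lambda(Fv^2)$ in the basis consisting of $1$ and the remaining $Y_i$. Its diagonal entries are $1+O(\eta)$, and the other entries of its first row are $O(\eta)$. Its remaining off-diagonal part is $\eta$ times a signed sum of boundedly many submatrices from property 3. The matrix is therefore within $O(\varepsilon)$ of the identity in spectral norm. As $L(L-1)=(L-\frac12)^2-\frac14$ and $\|\alpha\|^2\ge2$,
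$$2^l\Lambda\big(F\,L(L-1)\big)\ge(1-O(\varepsilon))\frac{\|\alpha\|^2}4-\frac{1+O(\eta)}4\ge0.$$
Hence $\Lambda\in\mathcal M_d$. □

Inequality (6) and Theorems 1–5 together establish the table in Section 1.

## 6. Conclusions and extensions

For bilinear functions, the quadratic CMF alone improves the worst-case exponent from $1/2$ to $1/4$. Up to logarithmic factors, this is all that the CMF formulae of any fixed order can achieve, and it equals the worst-case strength of the combined semidefinite and McCormick relaxation. The difficult points have coordinates at very different distances from their bounds. When the nonzero distances are comparable, the ratio is $O(\log^2n)$, and the same bound holds for the volume.

For degree three and above, adding the linearized formulae leaves the exponent unchanged. Allowing integer weights and multiplying by bound factors lowers it by exactly $1/2$. The same operations take bilinear functions strictly below the exponent $1/4$.

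Three questions remain. First, the exponent $2/9$ is only an upper bound, and we have not determined the exact value for $\mathcal M_d$ with $d\ge3$ on bilinear functions. Second, the inequalities selected in Theorem 1 depend on the point $x$. We do not know whether one polynomial-size list, depending only on $\phi$, achieves (10) at all points. Third, our proofs of Theorems 2 and 3 use semidefiniteness, which comes from the integer weights. It would be useful to know whether unit coefficients suffice there, as they do in Theorem 1.
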